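# A Sharp Memory–Test Tradeoff for Adaptive Quantitative Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider noiseless adaptive quantitative group testing with $d\le n/2$ defectives among $n$ ordered items. The tester has $S\ge C_0\log n$ bits of memory, where $C_0$ is an absolute constant. It may test unions of at most $r$ intervals, and it must classify every item on a write-only output. Let $\kappa=\min\{d,\,r,\,S/\log(n/d)\}$. We prove that the optimal number of tests is $\Theta\big(\log\binom nd/\log(1+\kappa)\big)$, and that it equals $(2+o(1))\log\binom nd/\log\kappa$ as $\kappa\to\infty$. The asymptotic lower bound holds for randomized plans with unlimited computing power. When $d=o(n)$, it also holds for plans that only list the defectives. In that regime, saving a large factor $G$ over the optimal nested plan requires memory and test complexity exponential in $G$. For coin weighing with $d=\lfloor n/2\rfloor$, unrestricted tests and $C_0\log n\le S\le n$, the optimum is $(2+o(1))n/\log S$.

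***Index Terms***: Group testing, coin weighing, adaptive test plan, time-space tradeoff, heavy hitter detection.

## I. Introduction

### A. Quantitative Group Testing

A population of $n$ items contains $d$ defectives, which are to be found by testing subsets. A Boolean test reports whether the subset contains a defective. A quantitative test reports how many it contains.

For $d=o(n)$, the optimal number of adaptive Boolean tests is asymptotic to $\log\binom nd$ [3]. (Logarithms are to base 2, except for $\ln$.) Quantitative tests can do much better. The detecting matrices of Cantor and Mills [5] and Lindström [6] classify $n$ items with $(2+o(1))n/\log n$ tests, which matches the non-adaptive lower bound of Erdős and Rényi [4]. For $d\to\infty$ and $d=o(n)$, Bshouty [7] gave an adaptive plan with $(2+o(1))\,d\log(n/d)/\log d$ tests.

### B. Memory and Contiguity

Wang, Zhao and Chuah [1], building on Aigner and Schughart [2], found the optimal *nested* plan. It uses $d\log(n/d)+O(d)$ tests, so it forgoes a factor of order $\log d$. They argue for nested plans on practical grounds. Such plans need little memory, and their tested groups can be kept contiguous, which suits a router that counts traffic by address prefix. Plans based on detecting matrices store many outcomes and test scattered sets.

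This raises the question of whether the loss is necessary. Nesting is only one way to obtain small memory and simple tests, and another plan might have both while keeping the factor $\log d$. The counting bound does not exclude this, since $O(\log n)$ bits are enough to hold a test outcome.

### C. Main Results and Applications

We show that the loss is necessary and determine its size. Suppose that $d\le n/2$, the memory has $S\ge C_0\log n$ bits, every test is a union of at most $r$ intervals, and every item must be classified on a write-only output. Put
$$\kappa=\min\Big\{d,\ r,\ \frac{S}{\log(n/d)}\Big\}.$$
The last term is roughly the number of defectives whose positions fit in memory. Theorem 1 states that, as $\kappa\to\infty$, an optimal plan extracts $(\frac12+o(1))\log\kappa$ bits per test. For bounded $\kappa$ it gives the optimal number of tests up to a constant factor.

One consequence concerns $d\le n^{1-\varepsilon}$ with fixed $\varepsilon>0$. There, no plan with $O(\log n)$ bits improves on the nested plan by more than a constant factor, whatever sets it tests.

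The main difficulty is the memory constraint. We reduce it to a question about short plans: how many items can $t$ adaptive tests classify, if the plan may choose those items from a much larger population? Theorem 2 gives an exponential bound for independent defectives. For a given defect probability, the population size enters this bound only through $\ln(n+1)$. This is what lets us obtain the leading constant down to logarithmic memory.

### D. Discussion of Related Work

*1) Plans without resource constraints:* The adaptive lower bound recorded in the survey [8] is the counting bound, which is half of Bshouty's upper bound. The case $d=2$ was settled asymptotically by Florin, Ho and Jiang [9]. Theorem 1 includes the unconstrained case $\kappa=d$, but that case needs only the short Lemma 3. Our subject is the dependence on $S$ and $r$. Our upper bounds adapt the constructions of [6], [7] to these constraints.

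*2) Time-space tradeoffs:* We cut a computation into short blocks, following Borodin and Cook [10]. See [11] for the use of direct product theorems in this method. The memory lower bound of Raz [12] concerns random samples, whereas our tester chooses its queries. Doerr and Winzen [13] study Mastermind with memory measured in stored queries, each of which holds at least $n$ bits. We know of no earlier lower bound in terms of bits of memory for adaptive quantitative group testing.

*3) Techniques:* The factor 2 comes from a second-moment count, as in [4], combined with Maurey's sampling argument [14]. Gribelyuk et al. [15] use mutual information to show that an integer sketch has few significant columns. Our property [P2] uses the same idea with a different notion of significance. Property [P3] is an almost-periodicity statement in the spirit of Croot and Sisask [16]. Lemma 2 bounds a sum of Shtarkov type [17] by a small family of sequential predictors, a standard device in online learning [18]. The proofs use only textbook facts about entropy and probability.

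## II. Problem Formulation

Let $1\le d\le n/2$, and let $\mathcal D\subseteq[n]$ be the unknown set of $d$ defectives. Write
$$\lambda=\log\frac nd\ge1,\qquad B=\log\binom nd,\qquad \rho=\min\{r,d\},\qquad \kappa=\min\{\rho,S/\lambda\}.$$
We use the standard estimates
$$d\lambda\le B\le d(\lambda+\log e).\tag{1}$$
A *verdict* is a pair $(i,b)\in[n]\times\{0,1\}$. It asserts that item $i$ is defective if $b=1$ (a *positive* verdict) and non-defective if $b=0$.

**Definition 1.** An *$(S,r)$ plan* with $T\ge1$ tests has at most $2^S$ states and a fixed initial state. At step $s=1,\dots,T$ it tests a union of at most $r$ intervals of $[n]$, determined by $s$ and the current state. It then moves to a new state and announces a possibly empty list of verdicts. Both are arbitrary functions of $s$, the current state and the outcome in $\{0,\dots,n\}$. A *randomized* plan is a probability distribution over such plans.

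Thus computation, the step counter and randomness are free. Verdicts may be announced in any order and may be repeated, but they cannot be read back. Taking $r=n$ allows all tests.

A plan *succeeds* on $\mathcal D$ if every item receives a verdict and all verdicts are correct. It *lists* $\mathcal D$ if the items with positive verdicts are exactly those of $\mathcal D$. Success implies listing. Let $N_{S,r}(n,d)$ be the least number of tests of a deterministic $(S,r)$ plan that succeeds on every $\mathcal D$ of size $d$.

Asymptotic statements refer to arbitrary sequences of parameters, so they are uniform. In proving them we may pass to subsequences. In particular, we may assume that either $\lambda\to\infty$ or $\lambda=O(1)$.

We will twice count integer points in a Euclidean ball. For $\sigma\ge1$,
$$\#\{\xi\in\mathbb Z^t:\|\xi\|^2\le t\sigma^2\}\le e^{t/2}\Big(\sum_{j\in\mathbb Z}e^{-j^2/(2\sigma^2)}\Big)^t\le\big(\sqrt e\,(1+\sqrt{2\pi}\,\sigma)\big)^t\le(6\sigma)^t.\tag{2}$$

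## III. The Optimal Number of Tests

### A. Achievable Performance

**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that, for $S\ge C_0\log n$ and $r\ge1$, we have $N_{S,r}(n,d)\le d(\lambda+3)$. Moreover, as $\kappa\to\infty$,*
$$N_{S,r}(n,d)\le(2+o(1))\frac{B}{\log\kappa}.$$

The proof is given in Appendix A. The plans constructed there do not rely on free computation: their scratch space between tests also fits in $S$ bits. The plan for $d=o(n)$ runs in polynomial time.

### B. The Tradeoff

**Theorem 1.** *Let $1\le d\le n/2$, $r\ge1$ and $S\ge C_0\log n$.*

*(a) With absolute implied constants,*
$$N_{S,r}(n,d)=\Theta\Big(\frac{B}{\log(1+\kappa)}\Big).$$

*(b) As $\kappa\to\infty$,*
$$N_{S,r}(n,d)=(2+o(1))\frac{B}{\log\kappa}.$$

*(c) Fix $0<\varepsilon<1$ and let $\kappa\to\infty$. A randomized $(S,r)$ plan with at most $(2-\varepsilon)B/\log\kappa$ tests succeeds on a uniformly random $\mathcal D$ with probability $o(1)$. If $d=o(n)$, it also lists $\mathcal D$ with probability $o(1)$.*

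The proof is in Section V and rests on the next theorem.

### C. Plans That Classify Only a Few Items

Let $n\ge2$ and $0<p\le1/2$. Let $X\in\{0,1\}^n$ have independent Bernoulli($p$) coordinates, which indicate the defectives. Give a positive verdict the *weight* $\log\frac1p$ and a negative verdict the weight $\log\frac1{1-p}$. Fixed verdicts on distinct items with total weight $\Lambda$ are then all correct with probability $2^{-\Lambda}$.

**Theorem 2.** *Let $t,k,L$ be positive integers. Suppose that a deterministic adaptive plan with unlimited memory makes $t$ arbitrary quantitative tests on $X$. It then either abstains or announces at most $k$ verdicts, on distinct items, of total weight at least $\Lambda$. The probability that it announces and all its verdicts are correct is at most*
$$\Psi=4\cdot2^{-\Lambda}\,(216kL)^{t/2}\,\Gamma^{3k/L},\qquad\text{where}\quad \Gamma=\frac{10^5\,kL^2t^2\ln^2(n+1)}{p}.\tag{3}$$

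For example, let $k\to\infty$ with $k\log\frac1p\ge\log n$, and take $L=\lceil\log^2k\rceil$. Then (3) shows that naming any $k$ defectives with constant probability requires $(2-o(1))\,k\log\frac1p/\log k$ tests. This holds even if the outcomes have far more than $\log k$ bits of entropy each.

## IV. Properties of Shifted Outcomes and Proof of Theorem 2

The proof replaces the effect of the announced items on the outcomes by that of about $k/L$ items, each counted $L$ times, plus a small error. The errors can be counted by (2). Counting the possible sets of $k/L$ items would cost about $n^{k/L}$, which is too much. We will show that only items on a short list need to be counted, and that this list can be built as the tests are chosen.

### A. Properties of Shifted Outcomes

Fix an integer $M\ge1$. For $V\subseteq[n]$, let $X_V$ be $X$ with the coordinates outside $V$ set to zero. Let $V$ contain each item independently with probability $1/M$. For $A\in\{0,1\}^{s\times n}$ and $v\in\mathbb Z^s$, define
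$$\delta_A(v)=\mathbb E_V\,\mathrm{TV}(AX_V,\ AX_V+v),$$
where TV is the total variation distance between the two laws for fixed $V$. Let $A^{(i)}$ denote column $i$ of $A$.

*Properties:*

**[P1]** For every integer $j$, $\delta_A(jv)\le|j|\,\delta_A(v)$. Appending rows to $A$ does not decrease $\delta_A(A^{(i)})$.

**[P2]** $\displaystyle\sum_{i=1}^n\delta_A(A^{(i)})^2\le\frac{Ms\ln(n+1)}{p}$.

**[P3]** If $\Pr(AX=y)\ge e^{-M/32}$ and $\delta_A(v)\le1/8$, then
$$\Pr(AX=y+v)\ge\tfrac14\Pr(AX=y).$$

These properties are proved in Appendix B. It matters that [P3] holds for each individual $y$, because an adaptive plan chooses $A$ as a function of $y$.

### B. Sparse Shifts of an Adaptive Plan

A deterministic plan with $t$ tests assigns a matrix $A(y)\in\{0,1\}^{t\times n}$ to each outcome sequence $y\in\{0,\dots,n\}^t$. Row $s$ depends only on $y_1,\dots,y_{s-1}$. The plan observes $y$ exactly when $A(y)X=y$, so the probabilities of these events sum to one. The next lemma bounds the sum after each event is shifted by a sparse vector that may depend on all of $y$.

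**Lemma 2.** *Let $m\ge0$ and $L\ge1$ be integers, and let $\xi\in\mathbb Z^t$. For each $y$, let $w(y)\in\{0,\pm L\}^n$ have at most $m$ nonzero entries. Put*
$$M=\big\lceil32\,(t\ln(n+1)+m\ln4)\big\rceil,\qquad h=\big\lfloor64L^2Mt\ln(n+1)/p\big\rfloor.$$
*Then*
$$\sum_y\Pr\big(A(y)(X+w(y))=y-\xi\big)\le2\,(8h+4)^m.$$

*Proof.* Given $y$, let $A_s$ consist of the first $s$ rows of $A(y)$. For $w\in\mathbb Z^n$ put
$$\Phi_s(w)=\Pr\big(A_s(X+w)=(y-\xi)_{1,\dots,s}\big),\qquad\Phi_0(w)=1.$$
The dependence on $y$ is suppressed. We must bound $\sum_y\Phi_t(w(y))$.

*Step 1: a short list.* Call item $i$ *exposed at step $s$* if $\delta_{A_s}(A_s^{(i)})>1/(8L)$. By [P1], an exposed item stays exposed. By [P2], at most $h$ items are exposed at step $t$. List the exposed items in order of first exposure, breaking ties by index. The list at step $s$ extends the list at step $s-1$, and it depends only on $y_1,\dots,y_{s-1}$.

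*Step 2: a family of predictors.* Let $\alpha\in\{0,\pm L\}^h$ have at most $m$ nonzero entries. There are at most $(2h+1)^m$ such vectors. Let $w_s\in\mathbb Z^n$ give the value $\alpha_j$ to the $j$th item of the list at step $s$, for every $j$ for which that item exists. All its other entries are zero. Define
$$q_\alpha(y)=\prod_{s=1}^t\frac{\Phi_s(w_s)}{\Phi_{s-1}(w_s)},$$
with $0/0=0$.

Once $y_1,\dots,y_{s-1}$ are fixed, so are $A_s$ and $w_s$. As $y_s$ varies, the events in the numerator of the $s$th factor are disjoint subsets of the event in its denominator. That factor therefore sums to at most one over $y_s$. Summing over $y_t,\dots,y_1$ in turn gives
$$\sum_yq_\alpha(y)\le1.\tag{4}$$

*Step 3: domination.* The terms with $\Phi_t(w(y))<(n+1)^{-t}$ contribute at most one in total. Fix any other $y$. Let $\alpha$ record the values of $w(y)$ on the final list, padded with zeros. Then $w_s$ is the restriction of $w(y)$ to the items exposed at step $s$.

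Put $w_{t+1}=w(y)$, and let $m_s$ be the number of nonzero entries of $w_{s+1}-w_s$. Then $m_1+\dots+m_t\le m$. We prove by downward induction on $s=t,\dots,1$ that
$$\Phi_s(w_s)\ge4^{-m_s}\,\Phi_s(w_{s+1}).\tag{5}$$

Dropping an equation cannot decrease a probability, so $\Phi_j(w)\ge\Phi_{j+1}(w)$ for all $j$ and $w$. Together with the cases of (5) already proved, this gives
$$\Phi_s(w_{s+1})\ge4^{-(m_{s+1}+\dots+m_t)}(n+1)^{-t}.$$
Pass from $w_{s+1}$ to $w_s$ by setting $m_s$ entries to zero, one at a time. Each change shifts the required value of $A_sX$ by $v=\pm LA_s^{(i)}$, where $i$ is not exposed at step $s$. By [P1], $\delta_{A_s}(v)\le1/8$. By [P3], the change loses a factor of at most 4, provided that the current probability is at least $e^{-M/32}$. This condition holds throughout, since at most $m$ changes are made in all and $4^{-m}(n+1)^{-t}\ge e^{-M/32}$. This proves (5).

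Rearranging the product and using (5), we obtain
$$q_\alpha(y)=\Phi_t(w(y))\prod_{s=1}^t\frac{\Phi_s(w_s)}{\Phi_s(w_{s+1})}\ge4^{-m}\,\Phi_t(w(y)).$$
By (4), the sum in the lemma is at most $1+4^m(2h+1)^m\le2(8h+4)^m$. ∎

### C. Proof of Theorem 2

Fix an outcome sequence $y$ on which the plan announces, and write $A=A(y)$. Let $K$ be the set of items that receive verdicts. Let $z\in\{0,1\}^n$ record these verdicts on $K$ and be zero elsewhere. Put $u=z-p\mathbf 1_K$.

Choose the entries of $w$ independently: $w_i=L\,\mathrm{sign}(u_i)$ with probability $|u_i|/L$, and $w_i=0$ otherwise. Then $\mathbb Ew=u$ and $\mathrm{Var}(w_i)\le L$. The expected size of the support of $w$ is at most $k/L$, and $\mathbb E\|A(u-w)\|^2\le tkL$. By two applications of Markov's inequality, we can fix $w=w(y)$ with
$$|\mathrm{supp}\,w|\le m:=\lfloor3k/L\rfloor,\qquad\|A(u-w)\|^2\le3tkL.$$

Consider the two independent events
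$$\mathcal E=\{AX_{[n]\setminus K}=y-Az\},\qquad\mathcal G=\{\|A(X_K-p\mathbf 1_K)\|^2\le tk/2\}.$$
The squared norm in $\mathcal G$ has mean at most $tk/4$, so $\Pr(\mathcal G)\ge1/2$. The probability that the plan observes $y$ and is correct is therefore
$$\Pr(X_K=z)\Pr(\mathcal E)\le2\cdot2^{-\Lambda}\Pr(\mathcal E\cap\mathcal G).\tag{6}$$

On $\mathcal E\cap\mathcal G$ we have $A(X+w)=y-\xi$, where
$$\xi=A(z-X_K-w)=A(u-w)-A(X_K-p\mathbf 1_K).$$
This is an integer vector of norm at most $\sqrt{3tkL}+\sqrt{tk/2}\le\sqrt{6tkL}$. Let $\Xi$ be the set of all vectors in $\mathbb Z^t$ with norm at most $\sqrt{6tkL}$. By (2), $|\Xi|\le(216kL)^{t/2}$.

Set $w(y)=0$ where the plan abstains. Summing (6) over $y$ and applying Lemma 2, we bound the probability in the theorem by
$$2\cdot2^{-\Lambda}\sum_{\xi\in\Xi}\sum_y\Pr\big(A(y)(X+w(y))=y-\xi\big)\le4\cdot2^{-\Lambda}(216kL)^{t/2}(8h+4)^m.$$
Since $m\le3k$ and $\ln(n+1)\ge1$, we have $M\le167kt\ln(n+1)$. Hence $8h+4\le\Gamma$, and (3) follows. ∎

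## V. Proof of Theorem 1

The upper bounds follow from Lemma 1. For the lower bounds we treat the two constraints separately. In both lemmas below, $\mathcal D$ is a uniformly random set of size $d$. By averaging, it suffices to prove them for deterministic plans.

### A. The Interval Constraint

**Lemma 3.** *Let $L\ge1$ be an integer, and put $\eta_L=\log(2eL)/L$. For every $S$, an $(S,r)$ plan with $T$ tests lists $\mathcal D$ with probability at most*
$$2^{-(1-\eta_L)B}\,(72L^2\rho)^{T/2}.$$

*Proof.* Fix a set $\mathcal D$ that the plan lists, and let $R_1,\dots,R_T$ be the sets tested on it. Divide $\mathcal D$, in increasing order, into $\lfloor d/L\rfloor$ runs of $L$ items and a remainder of fewer than $L$ items. Form $J$ by choosing one item uniformly and independently from each run. Put
$$\xi_s=|R_s\cap\mathcal D|-L\,|R_s\cap J|.$$

The remainder contributes a constant in $[0,L)$ to $\xi_s$. The runs contribute independent terms with mean zero and variance at most $L^2/4$. A run contributes zero unless it meets both $R_s$ and its complement. There are at most $\min\{2r,d\}\le2\rho$ such runs. Hence
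$$\mathbb E\xi_s^2\le L^2+\rho L^2/2\le2L^2\rho,$$
and some choice of $J$ has $\|\xi\|^2\le2TL^2\rho$.

The pair $(J,\xi)$ determines the outcomes one after another, so it determines $\mathcal D$. By (2), there are at most $(72L^2\rho)^{T/2}$ choices of $\xi$. By (1) and $\lambda\ge1$, the logarithm of the number of choices of $J$ is at most
$$\frac dL\log\frac{eLn}{d}\le\eta_L\,d\lambda\le\eta_LB.$$
Dividing the number of pairs by $2^B$ proves the lemma. ∎

### B. The Memory Constraint

Use the weights of Section III-C with $p=d/n$. We *count* either the positive verdicts only or all verdicts. Let $\theta$ be the least weight of a counted verdict. Let $\Sigma$ be the total weight of the counted verdicts that are correct for a set of size $d$. The two choices give
$$\begin{aligned}&\text{positive verdicts:}&&\theta=\lambda,&&\Sigma=d\lambda;\\&\text{all verdicts:}&&\theta=\log\tfrac1{1-p},&&\Sigma=d\log\tfrac1p+(n-d)\log\tfrac1{1-p}\ge B.\end{aligned}$$

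**Lemma 4.** *Let $t,L$ be positive integers, let $\Lambda>0$, and put $k=\lceil\Lambda/\theta\rceil$. Suppose that $\lceil T/t\rceil\Lambda\le\Sigma$. If all verdicts are counted, an $(S,r)$ plan with $T$ tests succeeds with probability at most*
$$(n+1)\,T\,2^S\,\Psi,\tag{7}$$
*where $\Psi$ is given by (3). If only positive verdicts are counted, (7) bounds the probability that the plan lists $\mathcal D$.*

*Proof.* Divide the steps into $\lceil T/t\rceil$ blocks of length $t$, padding the last with empty tests. For each block and each state, define a short plan as follows. It runs that block from that state and keeps the shortest initial sequence of distinct counted verdicts with total weight at least $\Lambda$. This sequence has at most $k$ members. The short plan announces it if it exists and is not self-contradictory, and abstains otherwise.

There are at most $T2^S$ short plans. By Theorem 2, the probability under $X$ that any of them announces correctly is at most $T2^S\Psi$. The value $d$ is a mode of $\sum_iX_i$, so it has probability at least $1/(n+1)$. Conditioning on it gives a uniform $\mathcal D$, and the bound becomes (7).

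Suppose that the original plan succeeds or, when only positive verdicts are counted, lists $\mathcal D$. Its distinct counted verdicts are then all correct and have total weight $\Sigma$. Some block therefore announces distinct counted verdicts of weight at least $\Lambda$. The short plan for that block and its actual starting state announces correctly. ∎

### C. Completion of the Proof

*Parts (b) and (c).* It suffices to prove (c). Let $T\le(2-\varepsilon)B/\log\kappa$.

*Case 1:* $\rho\le\kappa\log^3\kappa$.

Apply Lemma 3 with $L=\lceil\log\kappa\rceil$. We have $\eta_L=o(1)$ and $\log(72L^2\rho)=(1+o(1))\log\kappa$. The probability of listing is at most $2^{-(\varepsilon/2-o(1))B}$. This tends to zero, because $B\ge d\ge\kappa$.

*Case 2:* $\rho>\kappa\log^3\kappa$.

Now $S=\kappa\lambda$ and $d>\kappa\log^3\kappa$. Count the positive verdicts if $\lambda\to\infty$, and all verdicts if $\lambda=O(1)$. In both cases $\theta=\Omega(\lambda)$ and $\Sigma\ge(1-o(1))B$. Choose
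$$L=\lceil\log^2\kappa\rceil,\qquad\Lambda=LS,\qquad t=\Big\lfloor\frac{(2-\varepsilon/2)\Lambda}{\log\kappa}\Big\rfloor.$$
Then $k=O(L\kappa)$ and $\Lambda=L\kappa\lambda=o(B)$. For large $\kappa$,
$$\lceil T/t\rceil\Lambda\le\Big(\frac{2-\varepsilon}{2-\varepsilon/2}+o(1)\Big)B\le\Sigma,$$
so Lemma 4 applies. We estimate the factors of (7).

First,
$$\tfrac t2\log(216kL)\le(1-\varepsilon/4+o(1))\Lambda.$$
Second, each of $k$, $L$, $t$ and $\ln(n+1)$ is at most $S^{O(1)}$. Thus $\log\Gamma=\lambda+O(\log S)=O(\lambda\log\kappa)$, and
$$\tfrac{3k}L\log\Gamma=O(S\log\kappa)=o(\Lambda).$$
Third, $T\le2n$ and $S\ge\log n$ give $\log\big((n+1)T2^S\big)=O(S)=o(\Lambda)$.

Hence (7) is at most $2^{-(\varepsilon/4-o(1))\Lambda}=o(1)$. When $d=o(n)$ we counted only positive verdicts, so the bound applies to listing. This proves (c), and with Lemma 1 it proves (b).

*Part (a).* By (b) and Lemma 1, it remains to show that $T=N_{S,r}(n,d)$ is $\Omega(B)$ along sequences with bounded $\kappa$. If $\rho$ is bounded, this follows from Lemma 3 with $L=16$, since $\eta_{16}<1/2$.

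Otherwise we may assume $\rho\to\infty$. Then $d\to\infty$ and $\log n\le S=O(\lambda)$, so $\lambda\to\infty$. Also $T\le n$, by individual testing. Count the positive verdicts, and take $L=6$, $t=\lfloor\lambda\rfloor$ and $\Lambda=k\lambda$ for a constant integer $k$. Then $\log\Gamma=(1+o(1))\lambda$. The logarithm of (7) is at most
$$\lambda\Big(C+\tfrac12\log(1296k)-\tfrac k2+o(1)\Big),$$
where $C$ does not depend on $k$. For a large enough constant $k$, this is eventually negative.

The plan always succeeds, so the hypothesis of Lemma 4 must fail. That is, $\lceil T/t\rceil k>d$. Hence $T\ge t(d/k-1)=\Omega(d\lambda)=\Omega(B)$. ∎

## VI. Comparison with Nested and Boolean Group Testing

### A. The Gain from Quantitative Outcomes

Table I lists some cases of Theorem 1. In every row, $n\to\infty$ and $S\ge C_0\log n$. The exponents $0<\beta<1$ and $c$ are fixed, and tests are unrestricted except in the last row.

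**Table I. The optimal number of tests**

| Regime | $N_{S,r}(n,d)$ |
|---|---|
| $d\le n^{\beta}$, $S=O(\log n)$ | $\Theta(d\log(n/d))$ |
| $d\sim n^\beta$, $S\sim(\log n)^c$, $c>1$ | $(2+o(1))B/((c-1)\log\log n)$ |
| $d\sim n^\beta$, $S\sim d^{\,c}$, $0<c\le1$ | $(2+o(1))B/(c\log d)$ |
| $d=\lfloor n/2\rfloor$, $S\le n$ | $(2+o(1))\,n/\log S$ |
| $S\ge B$, $r\le d$, $r\to\infty$ | $(2+o(1))B/\log r$ |

For $d=o(n)$, the optimal nested plan [1] and the optimal adaptive Boolean plan [3] both use $(1+o(1))B$ tests. As $\kappa\to\infty$, the best $(S,r)$ plan improves on them by the factor $(\frac12+o(1))\log\kappa$. A saving factor $G\to\infty$ therefore requires each of $d$, $r$ and $S/\log(n/d)$ to be at least $4^{(1-o(1))G}$, and values of $4^{(1+o(1))G}$ suffice.

### B. Application to Heavy Hitter Detection

In the application of [1], items are flows ordered by address, and a test aggregates the flows selected by prefix rules. A union of $r$ prefixes is a union of at most $r$ intervals. The lower bounds of Theorem 1 therefore apply to a monitor with $r$ prefixes per test, even if it learns the number of heavy hitters in each test without error. Here $S$ includes every stored counter value.

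Conversely, an interval is a union of at most $2\lceil\log n\rceil$ prefixes. In this noiseless model, Theorem 1(b) thus also holds for unions of $r$ prefixes whenever $\log r/\log\log n\to\infty$.

## VII. Conclusion

We determined how the number of adaptive quantitative tests depends on memory and contiguity, for write-only output and $S\ge C_0\log n$. The order is determined throughout this range, and the leading constant whenever $\kappa\to\infty$.

Two leading constants are not determined here. One is the constant for bounded $\kappa$. The other is the constant for $d=\Theta(n)$ with limited memory, when the plan need only list the defectives in an arbitrary order.

## Appendix A: Proof of Lemma 1

### 1. A plan with logarithmic memory

Divide $[n]$ into at most $d$ intervals of length at most $\lceil n/d\rceil$, and process them in turn. Test the unprocessed part of the current interval. If it contains no defective, classify it and move on. Otherwise find its leftmost defective by bisection, classify all items up to that one, and repeat.

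This takes at most $d+d(1+\lceil\lambda\rceil)\le d(\lambda+3)$ single-interval tests and $O(\log n)$ bits.

### 2. Batches of tests

The following is a form of the construction in [6], [7]. For a large integer $\nu$, put
$$\mathcal U=\{U\subseteq[\nu]:|U|\ge\nu/2-\nu^{2/3}\},\qquad\omega=\lceil\nu/2-\nu^{2/3}\rceil-1,\qquad W=2^\omega.$$
Then $|\mathcal U|=(1-o(1))2^\nu$ and $\omega\sim\nu/2$. We call the members of $\mathcal U$ *slots*.

A slot $U$ has at least $W$ subsets $x'$ with $|U\setminus x'|$ even. Order them lexicographically. For $1\le w\le W$ and $x\subseteq[\nu]$, let $f_{U,w}(x)=1$ if $x\cap U$ is among the first $w$ of them, and let $f_{U,w}(x)=0$ otherwise. Define
$$\Delta_Uf=\sum_{x\subseteq U}(-1)^{|U\setminus x|}f(x).$$
Then $\Delta_Uf_{U,w}=w$. If $U\not\subseteq U'$, then $\Delta_Uf_{U',w}=0$, because toggling an element of $U\setminus U'$ pairs up terms that cancel.

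Suppose that disjoint intervals $I_j$ contain unknown numbers $c_j$ of defectives. Assign each a slot $U_j$ and a multiplier $w_j\in[W]$. A *batch* consists of $2^\nu$ tests: for each $x\subseteq[\nu]$, test the union of those $I_j$ with $f_{U_j,w_j}(x)=1$. If $F(x)$ is the outcome, then
$$\sum_{j:\,U_j=U}w_jc_j=\Delta_UF-\sum_{j:\,U_j\supsetneq U}c_j\,\Delta_Uf_{U_j,w_j}.\tag{8}$$
We process the slots in order of decreasing size. Once the counts in all earlier slots are known, (8) gives the weighted sum for the current slot.

### 3. The case $\lambda\to\infty$

Put
$$a=\Big\lfloor\frac{\kappa}{\log^2\kappa}\Big\rfloor,\qquad\nu=\Big\lfloor\log\frac a{\log^3a}\Big\rfloor,\qquad\ell=a\lceil n/d\rceil,\qquad D=\lceil\log\ell\rceil.$$
Then $\nu\sim\log\kappa$ and $D\le\log a+\lambda+2$.

*Windows.* Process the population from left to right. The next *window* is the longest initial interval of unprocessed items that has length at most $\ell$ and contains at most $a$ defectives. Binary search finds it, with its count, in at most $D+1$ tests. Every window except the last has length $\ell$ or exactly $a$ defectives. There are therefore at most $n/\ell+d/a+1\le3d/a$ windows.

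*Rounds.* Resolve each window in $D$ rounds of bisection. Keep the current pieces that contain defectives, together with their counts. In one round, halve every kept piece of length at least two and determine the count of its left half.

For a piece with count greater than $\nu^2$, test the left half directly. Pack the other pieces greedily into slots, so that the known counts $b_1,b_2,\dots$ in a slot satisfy $\prod_j(1+b_j)\le W$. Use as many batches as needed. Give the $j$th left half in a slot the multiplier $\prod_{i<j}(1+b_i)$. Its count lies in $[0,b_j]$, so the weighted sum (8) determines all the counts in the slot.

*Number of tests.* Let $E=\sum\log(1+b_j)$, summed over all pieces of a round. Every used slot except the last has product greater than $W/(1+\nu^2)$. The batches of the round therefore use at most
$$2^\nu\Big(\frac{E}{|\mathcal U|\log(W/(1+\nu^2))}+1\Big)=(2+o(1))\frac E\nu+2^\nu$$
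tests.

Round $i=0,\dots,D-1$ has at most $2^i$ pieces. If $2^i\le a$, concavity gives $E\le2^i\log(1+a/2^i)$, and these bounds sum to $O(a)$. There are at most $\lambda+2$ other rounds. In each of them $E$ is at most the number of defectives in the window. The sum of $E$ over all rounds and windows is thus at most $d\lambda+O(d)$.

The direct tests number at most $dD/\nu^2$. The window searches and the additive terms $2^\nu$ contribute at most $(3d/a)(D+1+D2^\nu)=O(dD/\nu^3)$. Since $D=O(\nu+\lambda)$ and both $\nu$ and $\lambda$ tend to infinity, these contributions are $o(d\lambda/\nu)$. The total is at most $(2+o(1))B/\log\kappa$.

*Resources.* Every test is a union of at most $a\le r$ intervals. Store positions relative to the start of the window. The pieces, their slots and multipliers, the outcomes of one batch and the evaluation of (8) then need
$$O(aD)=O(a\lambda\log a)=o(\kappa\lambda)=o(S)$$
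bits. A further $O(\log n)$ bits locate the window. The total is at most $S$ if $C_0$ is a large enough absolute constant. All computations take polynomial time.

### 4. The case $\lambda=O(1)$

Here $B=\Theta(n)$. Fix an integer $g\ge2$, and put $\nu=\lfloor\log(\kappa/\log^4\kappa)\rfloor$.

*Chunks.* Divide the population into consecutive chunks of $g\omega$ items, the last possibly shorter. Count each chunk by one direct test when it is reached. Give a chunk of size $b$ and count $c$ the *load* $\log\binom bc+\omega$. Each load lies between $\omega$ and $(g+1)\omega$. The product of these binomial coefficients is at most $\binom nd$, so the total load is at most $B+n/g+\omega$.

Pack consecutive chunks greedily into slots of load at most $g^2\omega$. Every used slot except the last has load greater than $(g^2-g-1)\omega$. A slot holds at most $g^3\omega$ items. The set $\mathcal C$ of binary patterns on these items that agree with the chunk counts has size at most $W^{g^2}$.

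*Multipliers.* We claim that there is a matrix $Q$, with $g^2+g$ rows and entries in $[W]$, under which no $g+2$ affinely independent members of $\mathcal C$ have the same image. Choose the entries independently and uniformly. One row is orthogonal to $g+1$ given linearly independent vectors with probability at most $W^{-(g+1)}$. The probability that $Q$ fails is therefore at most
$$W^{g^2(g+2)}\,W^{-(g+1)(g^2+g)}=W^{-g}<1.$$
Exhaustive search finds a suitable $Q$ in space polynomial in $\nu$.

*Decoding.* Fill $|\mathcal U|$ slots at a time and run $g^2+g$ batches on them, treating each item as an interval. In the $i$th batch, each slot uses row $i$ of its matrix as multipliers. When a slot is reached in the decoding order, (8) gives $Qx$, where $x$ is its true pattern.

The members of $\mathcal C$ with this image lie in an affine subspace of dimension at most $g$. Some set of at most $g$ coordinates distinguishes all points of that subspace. Testing those items individually determines $x$, and decoding continues with the next slot.

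*Number of tests and resources.* The total number of tests is at most
$$\Big\lceil\frac n{g\omega}\Big\rceil+(1+o(1))(g^2+2g)\,\frac{B+n/g+\omega}{(g^2-g-1)\omega}+O(g^22^\nu)=\big(2+O(1/g)+o(1)\big)\frac B{\log\kappa}.$$
For fixed $g$, a batch involves $O(2^\nu\nu)=o(\kappa)$ items, so the interval constraint holds. The workspace is $O(2^\nu\nu^2)=o(S)$ bits, plus $O(\log n)$ bits for the position, where the latter constant is absolute. Since $g$ is arbitrary, the lemma follows. ∎

## Appendix B: Proof of the Properties of Shifted Outcomes

Entropy, mutual information and divergence are in nats here.

### 1. Proof of [P1]

Total variation distance is invariant under a common translation and satisfies the triangle inequality. This gives the first assertion. Deleting coordinates cannot increase the distance, which gives the second. ∎

### 2. Proof of [P2]

For every $V$ and $i$, put
$$\tau_i(V)=\mathrm{TV}\big(AX_{V\setminus\{i\}},\ AX_{V\setminus\{i\}}+A^{(i)}\big).$$
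Adding the same independent summand to both vectors cannot increase their distance. Hence $\delta_A(A^{(i)})\le\mathbb E_V\tau_i(V)$.

Fix $V$ and $i\in V$. The laws of $AX_V$ given $X_i=1$ and given $X_i=0$ are at distances $(1-p)\tau_i$ and $p\tau_i$ from its unconditional law. Pinsker's inequality gives
$$I(X_i;AX_V)\ge2p(1-p)^2\tau_i^2+2(1-p)p^2\tau_i^2\ge p\,\tau_i^2.$$
Since the $X_i$ are independent,
$$p\sum_{i\in V}\tau_i(V)^2\le\sum_{i\in V}I(X_i;AX_V)\le H(AX_V)\le s\ln(n+1).$$

The quantity $\tau_i(V)$ is independent of the event $i\in V$, which has probability $1/M$. Averaging over $V$ therefore gives
$$\sum_{i=1}^n\mathbb E_V\tau_i(V)^2\le\frac{Ms\ln(n+1)}p.$$
Jensen's inequality completes the proof. ∎

### 3. Proof of [P3]

Assign each item independently and uniformly to one of $M$ classes $V_1,\dots,V_M$. Each class has the distribution of $V$. For a fixed partition, the vectors $Y_j=AX_{V_j}$ are independent and sum to $AX$. Let $g_j$ be the law of $Y_j$, and let $g_j'$ be its law given $AX=y$.

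Divergence from a product measure is at least the sum of the marginal divergences. Hence
$$\sum_{j=1}^MD(g_j'\,\|\,g_j)\le\ln\frac1{\Pr(AX=y)}\le\frac M{32}.$$
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(g_j',g_j)$ over $j$ is at most $1/8$.

Let $\mathcal B_j=\{x:g_j(x+v)<g_j(x)/2\}$. Then
$$\tfrac12g_j(\mathcal B_j)\le\sum_{x\in\mathcal B_j}\big(g_j(x)-g_j(x+v)\big)\le\mathrm{TV}(Y_j,Y_j+v).$$
The average of $g_j'(\mathcal B_j)$ over $j$ and over the partition is therefore at most $1/8+2\delta_A(v)\le3/8$. Fix a partition and an index $j$ with $g_j'(\mathcal B_j)\le1/2$.

Let $f$ be the law of $AX-Y_j$, which is independent of $Y_j$. Then
$$\begin{aligned}\Pr(AX=y+v)&=\sum_xg_j(x+v)f(y-x)\\&\ge\frac12\sum_{x\notin\mathcal B_j}g_j(x)f(y-x)\\&=\frac12\big(1-g_j'(\mathcal B_j)\big)\Pr(AX=y)\ \ge\ \frac14\Pr(AX=y).\end{aligned}$$
This proves [P3]. ∎

## References

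[1] C. Wang, Q. Zhao, and C.-N. Chuah, "Optimal nested test plan for combinatorial quantitative group testing," arXiv:1407.2283.

[2] M. Aigner and M. Schughart, "Determining defectives in a linear order," *J. Statist. Plann. Inference*, vol. 12, pp. 359–368, 1985.

[3] D.-Z. Du and F. K. Hwang, *Combinatorial Group Testing and Its Applications*, 2nd ed. World Scientific, 2000.

[4] P. Erdős and A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1963.

[5] D. G. Cantor and W. H. Mills, "Determination of a subset from certain combinatorial properties," *Canad. J. Math.*, vol. 18, 1966.

[6] B. Lindström, "On Möbius functions and a problem in combinatorial number theory," *Canad. Math. Bull.*, vol. 14, 1971.

[7] N. H. Bshouty, "Optimal algorithms for the coin weighing problem with a spring scale," in *Proc. COLT*, 2009.

[8] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," arXiv:1902.06002.

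[9] S. H. Florin, M. H. Ho, and Z. Jiang, "On the binary adder channel with complete feedback, with an application to quantitative group testing," arXiv:2101.09898.

[10] A. Borodin and S. Cook, "A time-space tradeoff for sorting on a general sequential model of computation," *SIAM J. Comput.*, vol. 11, 1982.

[11] H. Klauck, R. Špalek, and R. de Wolf, "Quantum and classical strong direct product theorems and optimal time-space tradeoffs," arXiv:quant-ph/0402123.

[12] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," in *Proc. FOCS*, 2016.

[13] B. Doerr and C. Winzen, "Playing Mastermind with constant-size memory," *Theory Comput. Syst.*, vol. 55, 2014.

[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[15] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou, "A strong separation for adversarially robust $\ell_0$ estimation for linear sketches," arXiv:2409.16153.

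[16] E. Croot and O. Sisask, "A probabilistic technique for finding almost-periods of convolutions," *Geom. Funct. Anal.*, vol. 20, 2010.

[17] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, 1987.

[18] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Proc. COLT*, 2009.
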